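# A DERIVATIVE-FREE METHOD FOR NONLINEAR SYSTEMS THAT CONVERGES SUPERLINEARLY IN THE STORAGE OF ONE VECTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a derivative-free method for $n$ nonlinear equations that keeps only its iterate and $O(m)$ scalars between evaluations, for any $1\le m\le n$. Arithmetic is exact, and the buffer holding the current function value is not counted. If a $C^2$ system has a residual with bounded level sets, and the iterates accumulate at a nonsingular root, then they converge to it with R-order at least $\exp(m/(15n^2))$ per evaluation. In particular, $n+O(1)$ stored numbers suffice for doubly exponential convergence in every dimension. If the Jacobian at the root is symmetric, a variant achieves this with steps that are eventually scalar multiples of the residual. We also bound the local order of every semialgebraic method with given storage. The bound shows that any fixed fraction of one extra vector gives, up to a constant factor, the best efficiency possible with $O(n)$ storage.

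**Keywords.** Cubic regularization; Derivative-free method; In-place algorithm; Order of convergence; Spectral residual method.

## 1. INTRODUCTION

We study the system

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$, $n\ge2$, is twice continuously differentiable and only its values can be computed. Huang [1] considers (1.1) when the Jacobian is either unavailable or too large to store. The method of [1] combines interpolation models with cubic regularization and, like that of [2], has fast local convergence. It deals with the first difficulty, but its models occupy at least $n^2$ numbers, as do the finite-difference and secant methods compared by Brent [3]. This leaves the question of how little storage fast convergence needs.

Jacobian-free Newton–Krylov methods [4] avoid the matrix. With short recurrences such as IDR($s$) [5, 6], they solve a Newton equation in $O(n)$ evaluations unless a breakdown occurs, but they keep several auxiliary vectors. At the low end of the storage scale are the iterations

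$$x_{k+1}=x_k-\alpha_kF(x_k). \tag{1.2}$$

They include the Barzilai–Borwein method [7], the spectral residual method [8] and Fletcher's method [9], which computes step sizes from several stored gradients. The method of [7] is R-superlinear on two-dimensional convex quadratics. Using a simplified model and experiments, Dai and Fletcher [10] observed that gradient methods become superlinear when each step size is repeated about $n/2$ times or more. Dai, Hager, Schittkowski and Zhang [11] gave numerical evidence of this for the cyclic Barzilai–Borwein method. We know of no proof that a method with $n+O(1)$ storage converges superlinearly for general systems in arbitrary dimension.

We give such a method. It stores $n+O(m)$ numbers besides the current function value. Suppose that the level sets of $\|F\|$ are bounded and that the iterates accumulate at a nonsingular root. Then the number of correct digits doubles asymptotically every $O(n^2/m)$ evaluations, in the sense of R-order (Theorem 4.2). No symmetry, monotonicity or condition on the spectrum is needed. For a symmetric Jacobian, a variant eventually takes the form (1.2). In particular, a gradient iteration that remembers a fixed number of scalars can converge doubly exponentially on every strongly convex $C^3$ function, after a finite starting phase (Corollary 4.3).

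The mechanism is the one identified in [10]. When one eigencomponent dominates the error, its eigenvalue can be measured accurately, and repeating the corresponding step removes that component. The difficulty is that two components may become equally large, which destroys the accuracy of the measurement. We prevent this by missing each eigenvalue by a prescribed amount, so that each component is reduced to a prescribed size. The error then acts as a queue, ordered by magnitude, and the order renews itself. We make no claim about the unmodified methods of [10, 11]. To obtain a real spectrum for a general Jacobian, we use the graded scaling of Fisher and Fuller [12]. A cubic regularization step in the manner of [1, 13] provides global convergence.

We also prove that a semialgebraic method with storage $M\ge n$ has efficiency at most $(3/n)\log(40M/n)$, however it encodes its data (Theorem 5.1). Here efficiency means the logarithm of the local order divided by the number of evaluations. Our method is therefore optimal up to a constant factor among such methods with $O(n)$ storage when $m$ is a fixed fraction of $n$. We do not claim optimality for $m=o(n)$. The proof uses perturbations that vanish at earlier evaluation points, as in [14, 15], together with an algebraic argument that accounts for storage. Trade-offs such as [16] count bits and concern nonsmooth convex problems.

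Section 2 states the model and the algorithm. Section 3 analyses the scalar models used by the algorithm and proves global convergence. Section 4 treats local convergence, and Section 5 proves the bound for all semialgebraic methods. All results concern exact arithmetic and asymptotic rates. We report no numerical experiments.

Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm, $e_i$ is a coordinate vector, and logarithms are natural. A root $x_*$ is nonsingular if $F'(x_*)$ is invertible.

## 2. PRELIMINARIES

Let $\Phi(x)=\frac12\|F(x)\|^2$. Each evaluation delivers $F(x)$ in a read-only buffer, which the next evaluation overwrites. Even (1.2) needs this buffer, and we do not count it. Rational powers and real roots of univariate polynomials are treated as elementary operations.

**Definition 2.1.** A *method with storage $M$ and $k$ evaluations* consists of semialgebraic maps $Z_0,\dots,Z_k$ and $X_1,\dots,X_{k+1}$. From $x_0\in\mathbb R^n$ it computes states $z_j\in\mathbb R^M$ and points $x_j\in\mathbb R^n$ by

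$$z_0=Z_0(x_0),\qquad x_j=X_j(z_{j-1}),\qquad z_j=Z_j(z_{j-1},F(x_j)),$$

and it returns $x_{k+1}$. It has *order $\gamma$* at $x_*$ if $\|x_{k+1}-x_*\|=O(\|x_0-x_*\|^\gamma)$ as $x_0\to x_*$. Its *efficiency* is then $(\log\gamma)/k$.

This covers finite programs built from arithmetic, comparisons, and exact solutions of polynomial subproblems. It excludes the use of rounding to pack arbitrarily many digits of several numbers into one.

Fix $1\le m\le n$. The algorithm makes *attempts* at fast convergence, numbered $a=1,2,\dots$. Each attempt uses a matrix $Q$, an integer $d\le n$, numbers $P$ and $\sigma$ with $P=a^5\sigma$, and the unit vector $u$ proportional to $(1,s,\dots,s^{n-1})^\top$. These are determined by a pair of integers, which runs cyclically through a finite list. There are two variants.

* **General variant.** The pair is $(t,s)$, with $1\le t\le n^3$ and $1\le s\le2n^2$. If the attempt starts at $x$, put
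$$d=n,\qquad P=\tfrac13\log\frac1{\|F(x)\|},\qquad Q_{il}=e^{(n+1-i)\sigma}(t+i)^{l-1}.$$
* **Symmetric variant.** The pair is $(d,s)$, with $1\le d\le n$ and $1\le s\le2n^2$. Put $\sigma=1$ and $Q=sI$.

In both variants, let

$$G=QF,\qquad L=\lceil d/m\rceil,\qquad \rho=1+\frac1{2L},\qquad P_j=\rho^jP.$$

Note that $1.5\le\rho^L<1.65$. For $1\le j\le L$, let $I_j=\{i\le d:\lceil i/m\rceil=j\}$, and extend this by $I_{j+L}=I_j$.

An *$\alpha$-step* evaluates $F(x)$ and replaces $x$ by $x-\alpha G(x)$. The following procedure makes $r(\ell+2)$ such steps.

**Batch$(r,\ell,H)$.**

(a) For $j=0,\dots,2r-1$, record $\mu_j=u^\top G(x)$ and make a $1$-step.

(b) Solve $\sum_{l=0}^{r-1}\mu_{j+l}c_l=-\mu_{j+r}$ for $0\le j<r$. Let $1-\hat\lambda_1,\dots,1-\hat\lambda_r$ be the roots of $z^r+\sum_lc_lz^l$. The batch *fails* if the system has no solution, or if some $\hat\lambda_i$ is zero or not real.

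(c) Put $\eta=e^{-H/\ell}$. Repeat $\ell$ times: for $i=1,\dots,r$, make an $\alpha$-step with $\alpha=(1-\eta)/\hat\lambda_i$.

Part (b) is Prony's interpolation by a sum of $r$ exponentials. For $r=1$ it gives $\hat\lambda_1=1-\mu_1/\mu_0$.

**Algorithm A.** An in-place derivative-free algorithm.

**Step 0.** Choose $x$. Set $a=1$ and $\omega=1$.

**Step 1.** Evaluate $F(x)$, and stop if it is zero. If $\|F(x)\|\le\exp(-3a^6)$, go to Step 3.

**Step 2.** For $i=1,\dots,n$, compute $g=\omega[\Phi(x+e_i/\omega)-\Phi(x)]$ and the minimizer $h$ of the cubic model $gh+\frac13\omega|h|^3$. Replace $x$ by $x+he_i$ if
$$|g|\ge1/\omega\quad\text{and}\quad\Phi(x+he_i)\le\Phi(x)-\tfrac12|gh|.$$
If no coordinate was changed, double $\omega$. Go to Step 1.

**Step 3.** Begin attempt $a$ with the next pair. Replace $x$ by $x+e^{-P}u$, and then make $a^4$ $1$-steps.

**Step 4.** For $i=1,\dots,d$, run Batch$(1,\,a^2,\,P_{\lceil i/m\rceil}-P)$.

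**Step 5.** For $j=1,2,\dots$, run Batch$(|I_j|,\,2L,\,P_{j+L}-P_j)$.

**Abort rule.** Before moving $x$ in any $\alpha$-step, test whether

$$\max\{\|F(x)\|,\ \|\alpha G(x)\|\}\le e^{-P_j/2}, \tag{2.1}$$

where $j=0$ in Steps 3 and 4. If this test or a batch fails, increase $a$ by one and go to Step 1 with the current $x$.

The algorithm never returns to an earlier iterate, since it has nowhere to keep one. The entries of $Q$ and $u$ are generated when needed, so an $\alpha$-step is performed one coordinate at a time with $O(1)$ scalars. A trial point in Step 2 is formed by saving and changing one coordinate. The Hankel system in (b) can be solved in $O(m)$ storage by conjugate gradients on the normal equations. Hence the storage is at most $n+C_0m$, with an absolute constant $C_0$.

In Sections 3 and 4, $x_k$ denotes the stored iterate after $k$ evaluations. We disregard runs that stop at an exact root.

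## 3. MODEL PROPERTIES AND GLOBAL CONVERGENCE

Let $x_*$ be a nonsingular root, and write $w=x-x_*$ and $B=QF'(x_*)$. Let $\Lambda,\sigma\ge1$ and $\kappa=\Lambda\sigma$. We call the data of an attempt *$\Lambda$-regular* if $B=\sum_{i=1}^d\lambda_i\Pi_i$, with distinct real eigenvalues $\lambda_i$ and spectral projectors $\Pi_i$, and if the following conditions hold with $\theta_i=1-\lambda_i$.

* (R1) The numbers $|\lambda_i|$, $|\theta_i|$, $|u^\top\Pi_iu|$ and $|\lambda_i-\lambda_l|$, $i\ne l$, are at least $e^{-\kappa}$. The numbers $|\lambda_i|$ and $\|\Pi_i\|$ are at most $e^\kappa$.
* (R2) $|\theta_{i+1}|\le e^{-\sigma/\Lambda}|\theta_i|$ for $i<d$.
* (R3) If $\|w\|\le e^{-\kappa}$, then $\|G(x)-Bw\|\le e^\kappa\|w\|^2$ and $\|F(x)\|\le e^\kappa\|w\|$.

**Lemma 3.1.** *(i) There is $\Lambda$, depending only on $n$, such that at every nonsingular root some pair of the general variant gives $\Lambda$-regular data for all sufficiently large $\sigma$.*

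*(ii) If $F'(x_*)$ is symmetric and nonsingular, some pair of the symmetric variant gives $\Lambda$-regular data for some $\Lambda$.*

*Proof.* (i) Put $J=F'(x_*)$ and $V_{il}=(t+i)^{l-1}$. Then $(VJ)_{il}=\pi_l(t+i)$, where the polynomials $\pi_l(z)=\sum_jJ_{jl}z^{j-1}$ are linearly independent.

The leading principal minor $b_r=\det[\pi_l(t+i)]_{i,l\le r}$ is a nonzero polynomial in $t$. To see this, use column operations to give $\pi_1,\dots,\pi_r$ distinct degrees, and replace the rows by successive differences. The top coefficient of the determinant is then a nonzero multiple of the Vandermonde determinant of those degrees. Since $b_1\cdots b_n$ has degree less than $n^3$, some admissible $t$ makes every $b_r$ nonzero. Fix this $t$, and put $b_0=1$ and $\tau=e^{-\sigma}$.

The sum of the principal minors of order $r$ of $\operatorname{diag}(\tau^i)VJ$ is $\tau^{r(r+1)/2}(b_r+O(\tau))$. Substitute $\tau^iz$ in its characteristic polynomial and divide by the lowest power of $\tau$. The limit as $\tau\to0$ is $\pm z^{n-i}(b_{i-1}z-b_i)$. Hence the eigenvalues of $B$ are

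$$\lambda_i=\tau^{i-n-1}\bigl(b_i/b_{i-1}+o(1)\bigr),\qquad 1\le i\le n.$$

For small $\tau$ they have distinct moduli, and so they are real. Together with $\Pi_i=\prod_{l\ne i}(B-\lambda_lI)/(\lambda_i-\lambda_l)$, this gives (R2), (R3), and all of (R1) except the bound on $u^\top\Pi_iu$. The exponents involved depend only on $n$, because constants depending on $F$ are eventually smaller than $1/\tau$.

For the remaining bound, consider

$$\det[u^\top B^{i+l}u]_{0\le i,l<n}=\prod_iu^\top\Pi_iu\,\prod_{i<l}(\lambda_i-\lambda_l)^2. \tag{3.1}$$

Fix one small $\tau$. Each $\Pi_i$ has rank one, so $u^\top\Pi_iu$ vanishes for at most $2(n-1)$ values of $s$. Thus some admissible $s$ makes (3.1) nonzero. For this $s$, the left side is a nonzero polynomial in $1/\tau$, and so stays away from zero as $\tau\to0$. Each factor on the right is at most $\tau^{-C}$ in modulus, with $C=C(n)$. Therefore each factor is at least $\tau^{C'}$ in modulus, with $C'=C'(n)$.

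(ii) Let $d$ be the number of distinct eigenvalues of $J$. At most $n(n+1)/2$ values of $s$ make some $|\theta_i|$ vanish or two of them coincide. At most $n(n-1)$ values make some $u^\top\Pi_iu=\|\Pi_iu\|^2$ vanish. Choose another admissible $s$, order the eigenvalues by decreasing $|\theta_i|$, and take $\Lambda$ large. □

We say that $x$ has *profile $(p_1,\dots,p_d)$ within $D$* if

$$|u^\top\Pi_iw|\ge e^{-p_i-D}\quad\text{and}\quad\|\Pi_iw\|\le e^{-p_i+D}\qquad(1\le i\le d).$$

We call $p_i$ the *depth* of component $i$. The next lemma shows that a batch increases the smallest depths by a prescribed amount and preserves the others.

**Lemma 3.2.** *There is $C_1=C_1(n)$ with the following property. Let the data be $\Lambda$-regular, let $x$ have profile $(p_i)$ within $D\ge0$, and let $S$ be a set of $r\ge1$ indices. Suppose that*

$$p_i=p\ \ (i\in S),\qquad p+\Gamma\le p_i\le1.7p\ \ (i\notin S),\qquad 0<\Gamma,H\le0.7p, \tag{3.2}$$

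$$C_1\kappa\le H/\ell\le\Gamma-2D-C_1\kappa,\qquad D+C_1\ell\kappa\le p/20. \tag{3.3}$$

*Then Batch$(r,\ell,H)$ does not fail. It adds $H$ to the depths in $S$ and leaves the other depths unchanged, with the new profile holding within $D+C_1\ell\kappa$. In all its steps, $\|F(x)\|$ and $\|\alpha G(x)\|$ are at most $e^{-0.8p}$.*

*Proof.* Let $C$ denote constants depending only on $n$. We choose $C_1$ large compared with all of them. An $\alpha$-step acts by

$$\Pi_iw\ \longmapsto\ (1-\alpha\lambda_i)\Pi_iw-\alpha\Pi_i\bigl(G(x)-Bw\bigr). \tag{3.4}$$

Suppose that $|\alpha|\le e^{C\kappa}$ and that the current profile lies in $[p,1.7p]$ and holds within $p/20$. By (R3), the last term in (3.4) has norm at most $e^{-1.9p+C\kappa}$. Also $\|F(x)\|$ and $\|\alpha G(x)\|$ are at most $e^{-0.95p+C\kappa}\le e^{-0.8p}$.

Suppose further that $|1-\alpha\lambda_i|$ is within a factor $e^{C\kappa}$ of $e^{-h_i}$, where $h_i\ge0$ and $p_i+h_i\le1.7p$. The first term in (3.4) then has inner product with $u$ of modulus at least $e^{-1.75p-C\kappa}$. This is at least twice the norm of the last term. So the step replaces $p_i$ by $p_i+h_i$ and increases the tolerance by at most $C\kappa$. We apply this observation to each step in turn. There are at most $3n\ell$ steps, so (3.3) keeps the tolerance below $p/20$.

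In part (a) we have $\alpha=1$ and $h_i=0$. If $w$ denotes the error at the start of the batch, then (3.2) and (3.4) give

$$\mu_j=\sum_{i\in S}\lambda_i(u^\top\Pi_iw)\theta_i^j+\delta_j,\qquad|\delta_j|\le e^{-p-\Gamma+D+C\kappa}.$$

Without the $\delta_j$, the matrix in (b) is $W^\top\operatorname{diag}(\lambda_iu^\top\Pi_iw)W$, where $W=[\theta_i^j]_{i\in S,\,0\le j<r}$. Its inverse has norm at most $e^{p+D+C\kappa}$, and the resulting polynomial is $\prod_{i\in S}(z-\theta_i)$.

By (3.3), the perturbed system is also nonsingular, and its solution differs from the unperturbed one by at most $e^{-\Gamma+2D+C\kappa}$. The $\theta_i$ are separated by $e^{-\kappa}$, so the computed polynomial changes sign near each of them. Its roots are therefore real and can be labelled by $S$ so that

$$|\hat\lambda_i-\lambda_i|\le e^{-\Gamma+2D+C\kappa}\le\eta\,e^{-(C_1-C)\kappa}.$$

In particular, $\hat\lambda_i\ne0$.

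For $\alpha=(1-\eta)/\hat\lambda_i$ we obtain $|\alpha|\le e^{C\kappa}$ and

$$1-\alpha\lambda_i=\eta+(1-\eta)\frac{\hat\lambda_i-\lambda_i}{\hat\lambda_i}\in[\eta/2,\,2\eta].$$

For $l\ne i$, the bound $\eta\le e^{-C_1\kappa}$ and (R1) give $e^{-C\kappa}\le|1-\alpha\lambda_l|\le e^{C\kappa}$. Thus this step has $h_i=H/\ell$ and $h_l=0$ for $l\ne i$. It is made $\ell$ times for each $i\in S$, which proves the lemma. □

**Assumption 3.3.** All level sets of $\Phi$ are bounded.

**Theorem 3.4.** *Under Assumption 3.3, either variant of Algorithm A generates bounded iterates, and*

$$\liminf_{k\to\infty}\|\nabla\Phi(x_k)\|=0.$$

*If there are infinitely many attempts, or if some attempt is never aborted, then $F(x_k)\to0$ and $x_{k+1}-x_k\to0$.*

*Proof.* In both variants $P\ge a^5$. By (2.1), the total distance travelled in attempt $a$ is at most

$$\bigl(1+a^4+n(a^2+2)\bigr)e^{-P/2}+n(2L+2)\sum_{j\ge1}e^{-P_j/2}. \tag{3.5}$$

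This is bounded, and it tends to zero as $a\to\infty$. Attempts start in the compact set $\{\|F\|\le1\}$, and Step 2 does not increase $\Phi$. Hence the iterates are bounded.

If an attempt is never aborted, the assertions follow from (2.1). If there are infinitely many attempts, then Step 1, (3.5) and the monotonicity of Step 2 give $F(x_k)\to0$. An accepted move in Step 2 satisfies $\frac12\omega|h|^3=\frac12|gh|\le\Phi(x)$, so these moves also tend to zero.

In the remaining case, only Steps 1 and 2 are eventually executed. Each accepted move reduces $\Phi$ by at least $1/(2\omega^2)$, so $\omega$ is doubled infinitely often. All trial points lie in a compact set. Thus, for a constant $C$,

$$|g-\partial_i\Phi(x)|\le C/\omega,\qquad\Phi(x+he_i)-\Phi(x)\le-|gh|+C|h|/\omega+Ch^2.$$

Since $|h|=\sqrt{|g|/\omega}$, a rejection implies $|g|=O(1/\omega)$. Whenever $\omega$ is doubled, all coordinates have been rejected at the same point, where therefore $\nabla\Phi(x)=O(1/\omega)$. □

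## 4. LOCAL CONVERGENCE

We first show that Steps 3 and 4 create an ordered profile and that Step 5 maintains it forever.

**Lemma 4.1.** *For every $\Lambda$ there is $a_0=a_0(n,\Lambda)$ such that an attempt with $a\ge a_0$, $\Lambda$-regular data, and initial error $\|x-x_*\|\le e^{-2P}$ is never aborted.*

*Proof.* Implied constants depend only on $n$ and $\Lambda$, and we take $a$ large. Recall that $P=a^5\sigma$ and $\sigma\ge1$.

*Step 3.* After $e^{-P}u$ is added, (R1) shows that the profile is $(P,\dots,P)$ within $O(\sigma)$. After $j\le a^4$ further steps, the depths are

$$P-j\log|\theta_i|=P+O(a^4\sigma),$$

still within $O(\sigma)$. Indeed, by induction, the last term of (3.4) is at most $e^{-P/2}$ times the first, both in norm and after taking the inner product with $u$. Its accumulated effect on the tolerance is $O(a^4e^{-P/2})=O(1)$. The tests (2.1) hold throughout. By (R2), the final depths satisfy

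$$p_{i+1}-p_i\ge\Gamma:=a^4\sigma/\Lambda.$$

*Step 4.* We apply Lemma 3.2 to the $i$th batch with $S=\{i\}$, $p=p_i$, this $\Gamma$, and $\ell=a^2$. The tolerance remains $O(a^2\sigma)$ during these $d$ batches.

Components $l>i$ have depth at least $p+\Gamma$. Components $l<i$ have been moved to depth $P_{\lceil l/m\rceil}+O(a^4\sigma)$, which also exceeds $p+\Gamma$. All depths are less than $1.7p$, and $H\le0.65P\le0.7p$. Finally, $H/\ell$ lies between two positive constant multiples of $a^3\sigma$, while $\Gamma$ is a constant multiple of $a^4\sigma$. Hence (3.2) and (3.3) hold. At the end, each component in $I_b$, $1\le b\le L$, has depth $P_b$ within $O(a^4\sigma)$.

*Step 5.* We claim that before batch $j$, each component in $I_{j+b}$, $0\le b<L$, has depth $P_{j+b}$ within

$$D_j=O(a^4\sigma)+2(j-1)C_1L\kappa.$$

This holds for $j=1$. Since $P_j=a^5\sigma\rho^j$, we have $(D_j+\kappa)/P_j=O(1/a)$ uniformly in $j$. Take

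$$S=I_j,\qquad p=P_j,\qquad\Gamma=\frac{P_j}{2L},\qquad H=(\rho^L-1)P_j,\qquad\ell=2L.$$

Then (3.2) holds, and $0.5\,\Gamma\le H/\ell\le0.65\,\Gamma$ gives (3.3). Lemma 3.2 moves $I_j=I_{j+L}$ to depth $P_{j+L}$, which proves the claim for $j+1$.

In Steps 4 and 5, the last assertion of Lemma 3.2 implies (2.1). □

Any $L$ consecutive batches in Step 5 use $d(2L+2)$ evaluations and multiply $P_j$ by at least $3/2$. The logarithmic growth of $P_j$ per evaluation is therefore at least

$$E_0=\frac{\log(3/2)}{n(2\lceil n/m\rceil+2)}\ge\frac{m\log(3/2)}{6n^2}>\frac m{15n^2}. \tag{4.1}$$

**Theorem 4.2.** *Let Assumption 3.3 hold, and let a nonsingular root $x_*$ be an accumulation point of the iterates. Use the general variant, or use the symmetric variant if $F'(x_*)$ is symmetric. Then some attempt is never aborted, $x_k\to x_*$, and*

$$\liminf_{k\to\infty}\frac1k\log\log\frac1{\|x_k-x_*\|}\ge E_0>\frac m{15n^2}. \tag{4.2}$$

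*Proof.* The algorithm cannot remain in Steps 1 and 2 forever. Otherwise $\Phi$ would decrease to zero, and another attempt would start.

Suppose that there are infinitely many attempts. By Theorem 3.4, $F(x_k)\to0$ and $x_{k+1}-x_k\to0$. The iterates eventually avoid each small closed annulus about the isolated root $x_*$, and they cannot jump across it. Hence $x_k\to x_*$.

At the start of a late attempt, $\|x-x_*\|=O(\|F(x)\|)=O(e^{-3P})$, which is less than $e^{-2P}$. In the general variant we also have $\sigma\ge a\to\infty$. The pair supplied by Lemma 3.1 recurs infinitely often. By Lemma 4.1, a sufficiently late attempt with that pair is never aborted, a contradiction.

Thus one attempt continues forever. By (3.5), its iterates converge, necessarily to $x_*$. By (2.1), the error during batch $j$ is $O(e^{-P_j/2})$. Now (4.1) gives (4.2). □

**Corollary 4.3.** *If Assumption 3.3 holds and $F'$ is nonsingular everywhere, the general variant converges to a root from every starting point and satisfies (4.2).*

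*If $F=\nabla f$ with $f\in C^3(\mathbb R^n)$ strongly convex, the same holds for the symmetric variant. All but finitely many of its steps then have the form $x_{k+1}=x_k-\alpha_k\nabla f(x_k)$.*

*Proof.* Theorem 3.4 gives an accumulation point with $F'(x_*)^\top F(x_*)=0$, which is a nonsingular root. Apply Theorem 4.2. Strong convexity implies both hypotheses, and in the symmetric variant $Q=sI$. □

The matrix $Q$ cannot be omitted for general systems. If $F$ is affine and its Jacobian has a nonreal eigenvalue $\lambda$, then each step (1.2) multiplies the corresponding error component by a number of modulus $|1-\alpha_k\lambda|\ge|\operatorname{Im}\lambda|/|\lambda|$. Convergence is then at most linear unless that component is initially zero.

The same rate holds in the sense of Definition 2.1.

**Theorem 4.4.** *There is $c=c(n,m)>0$ such that the general variant, stopped after $k$ evaluations, is a method with storage $n+C_0m$ that has order $ce^{E_0k}$ at every nonsingular root of every $C^2$ system.*

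*Proof.* The numbers $e^{-P_j}$, $e^\sigma$ and $\eta$ are rational powers of the residual norm at the start of the attempt. For fixed $k$, only finitely many values of the counters occur. So all the maps involved are semialgebraic.

Let $\Lambda$ be as in Lemma 3.1(i), and let $a_1$ be $a_0(n,\Lambda)$ plus the number of pairs. Consider an attempt with $a\le a_1$ that starts near $x_*$ with small residual norm $\delta=e^{-3P}$. By (3.5), it stays within $O(\delta^{1/6})$ of $x_*$.

If it is aborted or stopped in batch $j$ of Step 5, the last successful test (2.1) shows that its final error is $O(e^{-P_{j-1}/2})$. The number of evaluations in Steps 3 and 4 is bounded in terms of $n$. Hence an attempt that uses $k'$ evaluations ends with error

$$O\bigl(\delta^{\,c_1\exp(E_0k')}\bigr),$$

where $0<c_1=c_1(n,m)\le1$.

As $x_0\to x_*$, these attempts therefore follow one another without Step 2, and their values of $\sigma$ tend to infinity. By Lemmas 3.1 and 4.1, at most $a_1$ attempts occur. Multiplying the exponents gives the assertion with $c=c_1^{a_1}$. □

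## 5. A BOUND FOR ALL SEMIALGEBRAIC METHODS

The notation of this section is that of Definition 2.1. Other symbols are defined afresh.

**Theorem 5.1.** *Let $M\ge n\ge2$. If a method with storage $M$ and $k$ evaluations has order $\gamma>1$ at every nonsingular root of every polynomial system, then*

$$\frac{\log\gamma}k\le\frac3n\log\frac{40M}n.$$

The idea is that a faster method would approximately solve many independent linear systems, using few matrix products and the same $M$ stored numbers. Lemma 5.3 excludes this. We first prove a standard fact about valuations.

**Lemma 5.2.** *Let $K$ be a discretely valued field with residue characteristic zero. Let $E$ be a finite extension of $K(f_1,\dots,f_N)$, with a valuation ring $(\mathcal O,\mathfrak m)$ extending that of $K$. Suppose that the $f_i$ lie in $\mathcal O$ and have residues algebraically independent over the residue field of $K$. If a $K$-derivation $D$ of $E$ satisfies $Df_i\in\mathcal O$ for all $i$, then $D\mathfrak m\subset\mathfrak m$.*

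*Proof.* The valuation of a polynomial in the $f_i$ is the least valuation of its coefficients. So $\mathcal O_0=\mathcal O\cap K(f)$ is a discrete valuation ring, and $D\mathcal O_0\subset\mathcal O$. The ring $\mathcal O$ is a localization of the integral closure of $\mathcal O_0$ in $E$, which is a finite $\mathcal O_0$-module. Hence its valuation $v$ can be taken integer valued, and $b=\min\{0,\inf v(D\mathcal O)\}$ is finite.

Some power of each nonzero $g\in\mathfrak m$ is an element of $K$ times a unit. Taking logarithmic derivatives gives $v(Dg)\ge v(g)+b$.

For $f\in\mathcal O$, lift the minimal polynomial of its residue to $p\in\mathcal O_0[X]$. Then $p(f)\in\mathfrak m$ and $p'(f)$ is a unit. Differentiating $p(f)$ gives $v(Df)\ge\min\{0,b+1\}$. Therefore $b=0$, and the assertion follows. □

A vector of formal series is called *small* if all its entries have positive valuation.

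**Lemma 5.3.** *Let $K$ be a subfield of $\mathbb R((\pi))$ containing $\pi$, with residue field $\mathsf k\subset\mathbb R$. Let $A\in GL_n(\mathbb R)$ and $\beta_1,\dots,\beta_r\in\mathbb R^n$. Suppose that their $N=n^2+rn$ entries have transcendence degree at least $N-\mu$ over $\mathsf k$.*

*For $l\le r$ and $i\le t+q$, let $u_{l,i}\in\mathbb R((\pi))^n$ satisfy the following conditions.*

1. *For $i\le t$, the vector $u_{l,i}$ is independent of $l$ and algebraic over $K(Au_{l,1},\dots,Au_{l,i-1})$.*
2. *For $i>t$, it is algebraic over $K(\beta_l,Au_{l,1},\dots,Au_{l,i-1})$.*
3. *For every $l$, the vector $A^{-1}\beta_l$ differs by a small vector from an element of $\operatorname{span}_iu_{l,i}$.*

*Then $r(n-t-rq)\le\mu$.*

*Proof.* We first make the entries of $A$ and the $\beta_l$ independent while preserving conditions 1–3. We then differentiate.

*Deformation.* Introduce indeterminates $\mathbf A,\mathbf b_l,\mathbf u_{l,i}$, with one copy of each common vector. Let $\mathfrak q$ be the ideal of polynomials over $K$ that vanish at the given data. For each coordinate of each $u_{l,i}$, take its minimal polynomial from condition 1 or 2 and clear denominators. The derivative of this relation with respect to that coordinate is not in $\mathfrak q$.

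Choose a prime $\mathfrak p_0\subset\mathfrak q$ minimal over these relations, and let $E$ be the fraction field of the quotient by $\mathfrak p_0$. Krull's height theorem gives $\operatorname{trdeg}_KE\ge N$. The derivatives just mentioned are nonzero in $E$, so conditions 1 and 2 hold there. Thus the entries of $\mathbf A$ and the $\mathbf b_l$ form a transcendence basis of $E/K$.

For each $l$, choose a basis of $\operatorname{span}_iAu_{l,i}$ from these vectors, and make it the columns of $W_l$. Choose a set $I$ of rows giving a full-size minor of least valuation. Put

$$h_l=\pi^{-1}\bigl(\beta_l-W_l\,((W_l)_I)^{-1}(\beta_l)_I\bigr). \tag{5.1}$$

By Cramer's rule, the projection in (5.1) has entries in $\mathbb R[[\pi]]$. Condition 3 therefore gives $h_l\in\mathbb R[[\pi]]^n$. The same formula defines $\mathbf h_l\in E^n$, with denominators outside $\mathfrak q$.

Let $\mathcal O_K=K\cap\mathbb R[[\pi]]$ and

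$$S=\mathcal O_K[\mathbf A,\,1/\det\mathbf A,\,\mathbf b_1,\dots,\mathbf b_r,\,\mathbf h_1,\dots,\mathbf h_r]\subset E.$$

Evaluation at the given data, followed by setting $\pi=0$, is a homomorphism $S\to\mathbb R$. In its kernel choose a prime $\mathfrak p$ minimal over $\pi S$. This prime has height one.

The dimension formula for finitely generated domains over a discrete valuation ring [17, Theorems 15.6 and 17.9] states here that

$$\operatorname{ht}\mathfrak p+\operatorname{trdeg}_{\mathsf k}(S/\mathfrak p)=1+\operatorname{trdeg}_K\operatorname{Frac}S.$$

So $S/\mathfrak p$ has transcendence degree $N$. At least $N-\mu$ entries of $\mathbf A$ and the $\mathbf b_l$ are algebraically independent modulo $\mathfrak p$, since their images in $\mathbb R$ are. Extend them to a transcendence basis $f_1,\dots,f_N$ of $S/\mathfrak p$ chosen among the entries of $\mathbf A,\mathbf b_l,\mathbf h_l$. At most $\mu$ entries of the $\mathbf h_l$ are used. Fix an index $l$ for which at most $\mu/r$ are used.

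Take a valuation ring $(\mathcal O,\mathfrak m)$ of $E$ dominating $S_{\mathfrak p}$. Lemma 5.2 applies to it.

*Differentiation.* Let $V_0\subset E^n$ be spanned by the common vectors and by all $\mathbf u_{l',i}$ with $l'\ne l$. Put

$$V_j=V_0+\operatorname{span}(\mathbf u_{l,t+1},\dots,\mathbf u_{l,t+j}),\qquad y=\mathbf A^{-1}\mathbf b_l.$$

By (5.1), $y\in V_q+\mathfrak m^n$. Let $j\ge0$ be least with $y\in V_j+\mathfrak m^n$. For $a\in E^n$, define a $K$-derivation $D_a$ that kills $\mathbf b_{l'}$ for $l'\ne l$, as follows.

* If $j=0$, set $D_a\mathbf A=0$ and $D_a\mathbf b_l=a$.
* If $j\ge1$, minimality of $j$ gives a row vector $\phi$ over $\mathcal O$ with $\phi V_{j-1}=0$ and $\phi y=1$. Set $D_a\mathbf A=-a\phi$ and $D_a\mathbf b_l=0$.

In both cases, $D_a$ is linear in $a$ and $D_ay=\mathbf A^{-1}a$. Induction using conditions 1 and 2 shows that $D_a$ kills all the generators of $V_j$. It also kills the products $\mathbf A\mathbf u_{l',i}$, and hence $\mathbf h_{l'}$, for $l'\ne l$.

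Let $Y\subset E^n$ be the space of those $a$ for which $D_a$ kills the chosen entries of $\mathbf h_l$. Then $\dim Y\ge n-\mu/r$. For $a\in Y\cap\mathcal O^n$, all $D_af_i$ lie in $\mathcal O$, so $D_a\mathfrak m\subset\mathfrak m$. Differentiating the relation $y\in V_j+\mathfrak m^n$ gives

$$\mathbf A^{-1}a\in V_j+\mathfrak m^n.$$

Intersecting a subspace with $\mathcal O^n$ and reducing modulo $\mathfrak m$ preserves its dimension. Moreover, $\mathbf A$ is invertible over $\mathcal O$. Therefore $n-\mu/r\le\dim V_j\le t+rq$. □

*Proof of Theorem 5.1.* Put

$$T=\lfloor n/2\rfloor,\qquad q=\max\{1,\lfloor n^2/(20M)\rfloor\}\le T.$$

*A generic system.* Let the method be defined over a finitely generated field $\mathsf k_0\subset\mathbb R$. Consider

$$F(x)=A(x-\xi)+R(x-\xi),\qquad x_0=\xi+\varepsilon\nu,$$

where $R$ contains all monomials of degrees $2,\dots,k+1$. Choose the real parameter vector $\zeta=(\xi,\nu,A,R)$ with entries algebraically independent over $\mathsf k_0$. Almost every $\zeta$ qualifies, and $A$ is then nonsingular.

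We run the method over the real closed field of Puiseux series in $\varepsilon>0$, with valuation $v(\varepsilon)=1$. We use three standard facts [18]. Semialgebraic maps extend to this field. Their values are algebraic over their arguments and defining constants. A semialgebraic function of $\varepsilon$ is $O(\varepsilon^\gamma)$ exactly when its series has valuation at least $\gamma$.

We also use the following observation.

$(*)$ If $\zeta'-\zeta$ is small, every $\mathsf k_0$-semialgebraic function has the same valuation at $(\varepsilon,\zeta')$ as at $(\varepsilon,\zeta)$.

Indeed, a nonzero polynomial $\sum_i\varepsilon^ip_i$ over $\mathsf k_0$ has at both points the sign of its first nonzero coefficient $p_i(\zeta)$. By quantifier elimination, all inequalities $|f|^b\le\varepsilon^c$ with integers $b>0$ and $c$ have the same truth value at the two points.

For $1\le j\le k+1$, let $\mathcal A_j$ be the affine hull of the $x_i$ with $\max\{0,j-T\}<i\le j$. Put $d_j=\min\{1,\operatorname{dist}(\xi,\mathcal A_j)\}$. Choose an affine function $\ell_j$, with coefficients of nonnegative valuation, that vanishes on $\mathcal A_j$ and satisfies $\ell_j(\xi)=d_j$. Define

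$$g_j(x)=e_1^\top(x-x_0)\quad(j\le0),\qquad g_j=\ell_jg_{j-T}\quad(j\ge1),\qquad p_j=v(g_j(\xi)).$$

Then $g_j$ vanishes at $x_0,\dots,x_{\max\{0,j\}}$, and $p_j\ge1$. We claim that

$$v(d_j)\le p_{j-q}+1. \tag{5.2}$$

*Proof of the claim.* Suppose that $j$ is the first index for which (5.2) fails. Put $g=g_{j-q}$ and $\lambda=\varepsilon g(\xi)$, so that $v(d_j)>v(\lambda)\ge2$. For $\beta\in\mathbb R^n$, consider

$$F_\beta=F+\varepsilon g\beta,$$

which has degree at most $k+1$. Substitute $x=\xi+\lambda y$ and divide by $\lambda$. Hensel's lemma gives a root $\xi_\beta=\xi+\lambda y_\beta$ with $y_\beta+A^{-1}\beta$ small.

The parameters of $(F_\beta,x_0)$ at this root differ from $\zeta$ by a small vector. By $(*)$, the run on $F_\beta$ has the same value of $v(d_j)$. Denote its points by $x_i^\beta$, and put $j_0=\max\{0,j-T\}$. It follows that $A^{-1}\beta$ differs by a small vector from an element of

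$$V_\beta=\operatorname{span}\{x_i^\beta-\xi:\ j_0<i\le j\}. \tag{5.3}$$

All these runs receive the same responses through evaluation $j_1=\max\{0,j-q\}$. If $q=1$, then $V_\beta$ is independent of $\beta$ and has dimension at most $T<n$, a contradiction.

If $q\ge2$, put $r=\lfloor4M/n\rfloor+1\le5M/n$, so that $rq\le n/4$. Choose $\beta_1,\dots,\beta_r$ with entries algebraically independent over $\mathsf k_0(\zeta)$. All the series involved lie in $\mathbb R((\pi))$ for some root $\pi$ of $\varepsilon$.

Let $\mathsf k_1=\mathsf k_0(\xi,R)$. Let $K$ be generated over $\mathsf k_1(\pi)$ by the state $z_{j_0}$ and the scalars

$$\varepsilon g(x_i^{\beta_l}),\qquad j_1<i\le j,\quad l\le r.$$

These are at most $M+rq$ generators. Elements with algebraically independent residues are themselves algebraically independent. So the residue field of $K$ has transcendence degree at most $M+rq$ over $\mathsf k_1$.

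With $u=x_i^{\beta_l}-\xi$, the response at $x_i^{\beta_l}$ is

$$Au+R(u)+\varepsilon g(x_i^{\beta_l})\beta_l,$$

and the last term vanishes for $i\le j_1$. Hence the vectors in (5.3) satisfy the hypotheses of Lemma 5.3 with $\mu=M+rq$. There are $j_1-j_0\le T-q$ common vectors, and at most $q$ further vectors in each run. The lemma gives

$$r(n-T+q-rq)\le M+rq,\qquad\text{that is,}\qquad r(n-T-rq)\le M.$$

But $r(n-T-rq)\ge rn/4>M$. This proves (5.2).

*Conclusion.* By (5.2),

$$p_j+1\le(p_{j-T}+1)+(p_{j-q}+1).$$

Let $\chi>0$ solve $e^{-T\chi}+e^{-q\chi}=1$. Induction gives $p_j+1\le2e^{(j+T)\chi}$ for $j>-T$. Since $d_{k+1}\le\|x_{k+1}-\xi\|$, we obtain

$$\gamma\le v(d_{k+1})\le2e^{(k+1+T)\chi}.$$

Apply this estimate to the $b$-fold composition of the method, which has storage $M$, uses $bk$ evaluations, and has order $\gamma^b$. Letting $b\to\infty$ yields $(\log\gamma)/k\le\chi$.

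Finally, if $T\chi\ge1$, then $e^{-T\chi}\ge1-e^{-q/T}\ge q/(2T)$. Since $q\ge n^2/(40M)$, we have $T\chi\le\log(40M/n)$ in all cases. The bound $T\ge n/3$ completes the proof. □

Let $\mathcal E(n,M)$ be the supremum of the efficiencies that methods with storage $M$, in the sense of Definition 2.1, can guarantee at all nonsingular roots of all $C^2$ systems.

**Corollary 5.4.** *For $1\le m\le n$ and $M\ge n$,*

$$\mathcal E(n,n+C_0m)\ge\frac m{15n^2},\qquad\mathcal E(n,M)\le\frac3n\log\frac{40M}n.$$

*In particular, for fixed $\delta>0$ and $C>1+\delta$, we have $\mathcal E(n,M)=\Theta(1/n)$ as $n\to\infty$, uniformly for $(1+\delta)n\le M\le Cn$.*

*Proof.* Let $k\to\infty$ in Theorem 4.4, and apply Theorem 5.1. For the last assertion, take $m=\min\{n,\lfloor\delta n/C_0\rfloor\}$. □

For storage $n+C_0$, these bounds place the best efficiency between constant multiples of $n^{-2}$ and $n^{-1}$. Its exact order of magnitude remains open.
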